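\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{\bf Global Convergence for Non-convex M-estimators:\\ a Sharp Threshold at $n=p^{3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-convex M-estimators are hard to compute in the worst case, yet first order methods reach their global optimum at a linear rate when the responses follow the model and the features are sub-Gaussian. This paper determines what survives without sub-Gaussianity. For binary classification and robust regression with $n$ samples in dimension $p$, and any features of leverage $O(p/n)$, we give a gradient method that converges linearly to the exact global optimum once $n\ge Cp^{3/2}$. The exponent is optimal for every smooth Fisher consistent classification loss with a non-convex conditional mean, and for Tukey's loss with a skewed noise. When $n=p^a$ with $1<a<3/2$, the smallest optimality gap reachable in polynomial time is $\Theta((p/n)^2)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Closing this gap takes time $\exp(\widetilde\Theta(p^3/n^2))$ under the randomized exponential time hypothesis. The lower bounds hold for i.i.d.\ data from a correctly specified model. Their source is the second order bias of the estimator.
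\end{abstract}

\section{Introduction}
Minimizing a non-convex function is intractable in general. The non-convex problems of machine learning, however, are built from random data, and a large literature shows that this randomness can make them easy. This paper asks how much of it is needed. We study M-estimators, which minimize
\begin{equation}\label{eq:erm}
R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\ip{\theta}{x_i};y_i),\qquad\theta\in\R^p,
\end{equation}
in two standard examples.

In binary classification, $y_i\in\{0,1\}$ equals one with probability $\zeta(\ip{\theta^*}{x_i})$. A typical non-convex loss is $\ell(t;y)=(y-\zeta(t))^2$, with $\zeta$ the sigmoid.

In robust regression, $y_i=\ip{\theta^*}{x_i}+\epsilon_i$ and $\ell(t;y)=\rho(y-t)$. We take Tukey's bisquare $\rho(t)=1-(1-t^2/t_0^2)_+^3$.

For sub-Gaussian features and $n\ge Cp\log n$, Mei, Bai and Montanari \cite{MBM} showed that the gradient and Hessian of $R_n$ are uniformly close to those of the population loss $R$, and deduced that gradient descent succeeds. Qu, Li and Xu \cite{QLX} carried this over to SVRG and SAGA. They stressed that the iterates converge to the \emph{exact} global optimum, whereas earlier analyses stopped at the statistical tolerance.

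The explanation in these works has two halves: $R$ is benign, and $R_n$ inherits its shape. The first half needs only a correct model. In classification, $\ip{\nabla R(\theta)}{\theta-\theta^*}>0$ for all $\theta\neq\theta^*$, whatever the non-degenerate feature distribution. The second half uses sub-Gaussianity with dimension-free constants, which fails for categorical, sparse and pairwise comparison features. Such features are statistically harmless as long as no sample has high leverage. So does a correct model, with enough samples to learn it, make the global optimum computable?

We show that it does above $n=p^{3/2}$ and does not below. The obstruction is bias. Each coordinate of an M-estimator has a bias of order $p/n$, and the features can funnel these small biases into $p^3/n^2$ directions, pushing each out of the region where the loss is convex. Those directions can encode Max-Cut. We also prove that nothing worse can happen.

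\textbf{Summary of contribution:} Suppose that all leverage scores are $O(p/n)$ and that $n\ge Cp\log^2n$. Precise statements are in Section \ref{sec:theory}.
\begin{itemize}
\item If $n\ge Cp^{3/2}$, then for every such feature matrix, with high probability over the responses, \eqref{eq:erm} has a unique global optimum. A three stage algorithm finds it to accuracy $\varepsilon$ with gradient complexity $\mathcal O(n\log(n/\varepsilon))$. No norm constraint or condition number is involved.
\item With fewer samples, the same algorithm reaches optimality gap $\mathcal O((p/n)^2)$, the square of the statistical tolerance. A second algorithm reaches any inverse polynomial gap, relative to a bounded domain, in time $\mathrm{poly}(n)\exp(\mathcal O((p^3/n^2)\log^2n))$.
\item Both bounds are tight. For $n=p^a$ with $1<a<3/2$, reaching gap $c(p/n)^2$ is NP-hard under randomized reductions, and needs time $\exp((p^3/n^2)/\mathrm{polylog}\,p)$ under the exponential time hypothesis. This holds even when the labels are independent coin flips. For the sigmoid link it gives a dichotomy: every loss in our class is either convex or has exactly this complexity.
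\end{itemize}

\section*{Related work}
The landscape results for \eqref{eq:erm} that we know of assume light tailed random features. After \cite{MBM,QLX}, the sample size was reduced to $n\asymp p$ for Gaussian features: see Vilucchio et al.\ \cite{VDRGK} for the optimal value, Montanari and Saeed \cite{MS} for the local minima, and Montanari and Zhou \cite{MZ} for algorithmic thresholds. Under restricted strong convexity \cite{ANW,LW}, or for bounded features \cite{KKKS,FSS}, efficient algorithms are known to reach the statistical error. Our upper bounds go below that error for every design of small leverage.

When an adversary chooses the responses, a single neuron can have exponentially many local minima \cite{AHW}, and minimizing \eqref{eq:erm} is NP-hard for the sigmoid \cite{Sima} and for Tukey's loss \cite{CWW}. In our lower bound the responses come from the model and carry no information about the hard instance. We are not aware of an earlier result that locates the computational threshold in this setting.

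The scale $p^{3/2}$ is classical in statistics. That small biases accumulate over many parameters goes back to Neyman and Scott \cite{NS}. Huber \cite{Huber73}, \cite[Chapter 7]{Huber81} observed that under asymmetric errors the biases of many group estimates can add up in one fitted value once $p^{3/2}/n$ is large. The basic block of our reduction is a version of his example. Mammen \cite{Mammen} obtained a stochastic expansion of M-estimators under a leverage condition that reads $n\gg p^{3/2}\log n$ for balanced designs. These works concern a solution of the estimating equations near $\theta^*$. They do not address global optimality for non-convex losses, or its cost.

Several of our tools are borrowed. Algorithm \ref{alg:main} starts with a preconditioned GLM-tron \cite{KKKS} and a one-step estimator \cite{Bickel}. Lemma \ref{lem:dict} combines a random partition of the rows, which \cite{CWW} used to locate large coordinates, with a perceptron argument.

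\section{Problem setup and Assumption}
The feature matrix $X\in\R^{n\times p}$, $n\ge2$, has full column rank and is otherwise arbitrary. Its leverage scores $h_i=x_i^\top(X^\top X)^{-1}x_i$ sum to $p$. We let $h$ be an upper bound on them, so $h\ge p/n$. The responses are independent given $X$. Primes on $\ell$ denote derivatives in its first argument.

\textbf{Binary classification:} Here $\mathbb P(y_i=1)=\zeta(\ip{\theta^*}{x_i})$.
\begin{assumption}\label{as:binary}
~
\begin{itemize}
\item The link $\zeta:\R\to(0,1)$ has three bounded derivatives, and $\zeta'>0$.
\item The loss is non-negative and $\ell'(t;y)=\omega(t)(\zeta(t)-y)$, where $\omega>0$ and $\omega,\omega',\omega''$ are bounded.
\item $|\ip{\theta^*}{x_i}|\le B$ for all $i$, for a known constant $B$.
\end{itemize}
\end{assumption}
The form of $\ell'$ is equivalent to $\zeta(t)\ell'(t;1)+(1-\zeta(t))\ell'(t;0)=0$, so Fisher consistency forces it. The squared loss has $\omega=2\zeta'$. For the sigmoid link, the logistic loss has $\omega=1$.

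Call the loss \emph{non-convex in the mean} if $t\mapsto\pi\ell(t;1)+(1-\pi)\ell(t;0)$ is non-convex for some $\pi$ in the range of $\zeta$. Every bounded loss has this property. If $\zeta$ is onto $(0,1)$, so does every non-convex loss, by taking $\pi$ close to $0$ or $1$.

\textbf{Robust regression:} Here $y_i=\ip{\theta^*}{x_i}+\epsilon_i$ and $\rho$ is Tukey's loss.
\begin{assumption}\label{as:robust}
The $\epsilon_i$ are i.i.d.\ from a known law with bounded support, not necessarily symmetric. For some $\mu>0$ and all $t$, $\E\rho(\epsilon-t)-\E\rho(\epsilon)\ge\mu\min\{t^2,1\}$.
\end{assumption}

\textbf{Random features:} A feature distribution is \emph{$\Lambda$-bounded} if $\Sigma=\E xx^\top$ is invertible and $x^\top\Sigma^{-1}x\le\Lambda p$ almost surely. For i.i.d.\ rows from such a distribution, the matrix Chernoff bound \cite{Tropp} gives $X^\top X\succeq n\Sigma/2$ with probability at least $1-pe^{-n/(8\Lambda p)}$. We may then take $h=2\Lambda p/n$. We prove the upper bounds for fixed features and the lower bound for random features, so each applies to both settings.

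The constants $c,C,c_0$ depend only on $(\zeta,\ell,B)$, or on $t_0$ and the noise law. Our running times count arithmetic operations and evaluations of the scalar functions of the model.

\section{Algorithm and Analysis}
One algorithm serves both examples. It uses a mean function $\bar\zeta$ and a curvature function $\lambda$. In classification, $\bar\zeta=\zeta$ and $\lambda=\omega\zeta'$ on $[-B,B]$. Outside this interval we continue $\bar\zeta$ by its tangent lines and $\lambda$ by constants. In regression, $\bar\zeta(t)=t+\E\epsilon$ and $\lambda(t)=\E\rho''(\epsilon)$. Scalar functions act on vectors coordinatewise.

\begin{algorithm}[h]
\caption{Three stage gradient method}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} a small constant step size $\eta$. Set $X^+=(X^\top X)^{-1}X^\top$ and $\theta=X^+y$.
\STATE {\bfseries Stage 1:} repeat $\theta\leftarrow\theta-\eta X^+(\bar\zeta(X\theta)-y)$ for $\lceil C\log n\rceil$ steps.
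\STATE {\bfseries Stage 2:} with $\hat D=\diag(\lambda(X\theta))$, set $\theta^0=\theta-(X^\top\hat DX)^{-1}X^\top\ell'(X\theta;y)$.
\STATE {\bfseries Stage 3:} for $j=0,1,\dots$, set $\theta^{j+1}=\theta^j-\eta X^+\ell'(X\theta^j;y)$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:search} works with fitted values. Let $V$ be the column space of $X$, and let $F(u)=\sum_i\ell(u_i;y_i)$ for $u\in V$. The constants $\lambda_0,L$ come from Lemma \ref{lem:basic}, and the set $\mathcal D\subset V$ of at most $2n$ vectors comes from Lemma \ref{lem:dict}. Balls and nets are Euclidean. We write
\[
R_n^*(r)=\min\{R_n(\theta):\|X\theta\|_\infty\le r\}.
\]

\begin{algorithm}[h]
\caption{Search over the non-convex directions}\label{alg:search}
\begin{algorithmic}
\STATE {\bfseries Input:} $r,\varepsilon$. Set $\bar u=X\theta^0$, $d=\lceil C(1+h^2p\log n)\rceil$ and $\delta=\lambda_0/(24L)$.
\FOR{each span of at most $d$ vectors of $\mathcal D$, and each $w$ in a $\delta/2$-net of its ball of radius $Cr\sqrt n$}
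\STATE Let $W\subset V$ be spanned by the eigenvectors of $\nabla^2F(\bar u+w)$ with eigenvalue below $\lambda_0/2$. Skip this $w$ if $\dim W>d$.
\FOR{each $w'$ in a $\frac12\min\{\delta,\varepsilon/L\}$-net of the ball of radius $\sqrt n$ in $W$}
\STATE Minimize $F(\bar u+w+w'+b)$ to accuracy $\varepsilon/2$ over $b\in V\cap W^\perp$ with $\|w'+b\|_\infty\le2\delta$. This is a convex program.
\ENDFOR
\ENDFOR
\STATE {\bfseries Output:} the parameter of the best point found, $\bar u$ included.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}\label{sec:theory}
For general features the Hessian of $R_n$ need not concentrate uniformly in $\theta$. The following global growth bound takes the place of that property.

\begin{theorem}[Landscape]\label{th:land}
Let Assumption \ref{as:binary} or \ref{as:robust} hold, and let $h\log^2n\le c_0$. With probability at least $1-n^{-2}$ there is a point $\theta^\circ$ with $\|X(\theta^\circ-\theta^*)\|_\infty\le C\sqrt{h\log n}$ such that, for all $\theta\in\R^p$,
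\[
R_n(\theta)-R_n(\theta^\circ)\ge\frac cn\sum_{i=1}^n\min\{\ip{\theta-\theta^\circ}{x_i}^2,1\}-C\,\frac{hp+\log n}{n}.
\]
\end{theorem}
An expansion around $\theta^*$ would lose $p/n$ here. Moving the center to $\theta^\circ$ gains the factor $h$, on which both algorithms rely.

\begin{theorem}[Upper bounds]\label{th:upper}
Under the conditions of Theorem \ref{th:land}, the following hold with probability at least $1-n^{-2}$.
\begin{itemize}
\item[(a)] Every iterate $\theta^j$ of Algorithm \ref{alg:main} satisfies $R_n(\theta^j)-\inf_{\R^p}R_n\le C(hp+\log n)/n$.
\item[(b)] If $h^2p\le c_0$, then $R_n$ has a unique global minimizer $\hat\theta$ on $\R^p$, and $R_n(\theta^j)-R_n(\hat\theta)\le(1-c)^j$. The gradient complexity is $\mathcal O(n\log(n/\varepsilon))$, and the two matrix factorizations cost $\mathcal O(np^2)$.
\item[(c)] For $r\ge\max\{1,\|X\theta^*\|_\infty\}$ and $0<\varepsilon<1$, Algorithm \ref{alg:search} returns $\theta$ with $R_n(\theta)\le R_n^*(r)+\varepsilon$ in expected time $(nr/\varepsilon)^{C(1+h^2p\log n)}$.
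\end{itemize}
\end{theorem}

Below, ETH is the hypothesis that no randomized algorithm solves 3-SAT on $k$ variables in time $2^{o(k)}$.

\begin{theorem}[Lower bound]\label{th:lower}
Consider either of the following models:
\begin{itemize}
\item any link and loss as in Assumption \ref{as:binary}, with the loss non-convex in the mean and $B$ a large enough constant;
\item Tukey's loss, with a suitable two-point noise law that satisfies Assumption \ref{as:robust}.
\end{itemize}
There are constants $\Lambda,r,c_1,C_1>0$ with the following property. Fix a rational $a\in(1,3/2)$. Suppose an algorithm receives $n=\lceil p^a\rceil$ i.i.d.\ samples from the model. Suppose that for every $\Lambda$-bounded feature distribution and every admissible $\theta^*$ with $|\ip{\theta^*}{x}|\le r$ almost surely, it returns with probability at least $1/2$ a point with
\[
R_n(\theta)\le R_n^*(r)+c_1(p/n)^2 .
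\]
If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it runs in time $\exp((p^3/n^2)/\log^{C_1}p)$, then ETH fails.
\end{theorem}

For these models, with $\Lambda$-bounded features and $n=\lceil p^a\rceil$, the two theorems give the following picture under the stated complexity assumptions. The gap is measured from $R_n^*(r)$.
\begin{center}
\begin{tabular}{c|c|c}
 & best gap in polynomial time & time to reach gap $n^{-2}$\\ \hline
$1<a<3/2$ & $\Theta((p/n)^2)$ & $\exp(p^{3-2a+o(1)})$\\
$a>3/2$ & exponentially small & polynomial
\end{tabular}
\end{center}
We add three comments.
\begin{itemize}
\item On the hard classification instances, the population loss has a single stationary point, and its Hessian there is within constant factors of $\Sigma$. A benign population landscape and $n\gg p\log n$ therefore do not suffice for fast global convergence of SVRG, SAGA or any other method.
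\item The hardness concerns optimization only. The proof of Theorem \ref{th:upper} shows that $\theta^0$ already has prediction error $\frac1n\|X(\theta^0-\theta^*)\|^2\le C(p+\log n)/n$.
\item For sub-Gaussian features, \cite{MBM,QLX} need fewer samples than Theorem \ref{th:upper}(b). Theorem \ref{th:lower} shows that they owe this to the feature assumption, which cannot be weakened to $\Lambda$-boundedness.
\end{itemize}

\section{Roadmap of the proof}
The exponent comes from comparing two lengths in $V$. Every $u\in V$ has $\|u\|_\infty^2\le h\|u\|^2$, so changing one fitted value by a constant takes squared length at least $1/h$. The linearized estimator $\theta^\circ$ has all its fitted values close to the truth. The terms it neglects, among them the bias, have squared length about $\sum_ih_i^2\le hp$. They can therefore spoil at most $h^2p$ directions, and none if $h^2p$ is small.

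The first step is to make this count global. The loss may saturate, so points at any distance compete with $\theta^\circ$. We show that a displacement with $\sum_i\min\{u_i^2,1\}\le k$ is a combination of $\mathcal O(hk\log n)$ vectors from a fixed dictionary, plus a remainder with small coordinates. A union bound handles the sparse part, and a Taylor expansion handles the remainder. This proves Theorem \ref{th:land}, and the same dictionary gives Algorithm \ref{alg:search} its search space.

The second step shows that the count is attained. Let $m\asymp n/p$. A parameter estimated from $m$ samples has bias of order $1/m$. If we add $m^2$ such parameters and divide by $m$, the result has constant bias and vanishing variance. This linear form is zero at $\theta^*$, but the data hold it at a non-zero value. We use it to place other samples at a concave point of the mean loss, which creates a double well. Each well uses about $m^2$ dimensions, so there is room for $p/m^2\asymp p^3/n^2$ wells. Coupling them along the edges of a graph encodes Max-Cut.

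\section{Conclusion and future work}
For a correctly specified model with features of leverage $O(p/n)$, the global optimum of a non-convex M-estimator becomes computable at $n=p^{3/2}$. Below that sample size we have determined the best polynomial time accuracy up to a constant, and the logarithm of the running time up to polylogarithmic factors.

The reduction needs a non-zero bias. It does not apply to regression with symmetric noise, and we do not claim that $3/2$ is optimal there. It would be interesting to know how far a bias-correcting penalty lowers the threshold, and whether the upper bounds extend to unbounded margins and to unknown heavy tailed noise.

\begin{thebibliography}{99}\small
\bibitem{ANW} A. Agarwal, S. Negahban and M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Ann. Statist.} 40, 2012.
\bibitem{AHW} P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. \emph{NIPS}, 1995.
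\bibitem{Bickel} P. Bickel. One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} 70, 1975.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CWW} K. Clarkson, R. Wang and D. Woodruff. Dimensionality reduction for Tukey regression. \emph{ICML}, 2019.
\bibitem{PM} V. de la Pe\~na and S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. \emph{Ann. Probab.} 23, 1995.
\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.
\bibitem{FSS} D. Foster, A. Sekhari and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. \emph{NeurIPS}, 2018.
\bibitem{Huber73} P. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 1973.
\bibitem{Huber81} P. Huber. \emph{Robust Statistics}. Wiley, 1981.
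\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{KKKS} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}, 2011.
\bibitem{LW} P.-L. Loh and M. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{Mammen} E. Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.} 17, 1989.
\bibitem{MBM} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2018.
\bibitem{MS} A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
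\bibitem{MZ} A. Montanari and K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.
\bibitem{NS} J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1948.
\bibitem{PY} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{QLX} C. Qu, Y. Li and H. Xu. Fast global convergence via landscape of empirical loss. arXiv:1802.04617, 2018.
\bibitem{Sima} J. \v S\'\i ma. Training a single sigmoidal neuron is hard. \emph{Neural Comput.} 14, 2002.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{VDRGK} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.
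\end{thebibliography}

\appendix
\section{Upper bounds}
The constant $c_0$ is chosen last, and $c,C$ do not depend on it. Since $h\ge1/n$, a small $c_0$ forces $n$ to be as large as we need.

From now on fitted values are measured from $t^*=X\theta^*$. Thus $\ell_i(t)=\ell(t_i^*+t;y_i)$, $F(u)=\sum_i\ell_i(u_i)$ and $\ell'(u)=(\ell_i'(u_i))_i$. Let the columns of $U$ be an orthonormal basis of $V$, and let $P=UU^\top$. Then $P_{ii}=h_i$, and $\|u\|_\infty\le\sqrt h\|u\|$ on $V$. Put
\[
\kappa=hp+\log n,\qquad\Psi(u)=\sum_i\min\{u_i^2,1\}.
\]
We have $\Psi(u)\le\|u\|^2$ and $\Psi(u+v)\le2\Psi(u)+2\Psi(v)$. The proofs use the two models only through the next lemma.

\begin{lemma}\label{lem:basic}
There are constants $L,\lambda_0,\mu>0$ such that:
\begin{itemize}
\item[(i)] $|\ell_i'|,|\ell_i''|\le L$, and $\ell_i''$ is $L$-Lipschitz.
\item[(ii)] $\E\ell_i'(0)=0$, $\E\ell_i''(0)=\lambda(t_i^*)$, $\E y_i=\bar\zeta(t_i^*)$ and $|y_i-\E y_i|\le L$. The functions $\lambda$ and $\bar\zeta'$ are $L$-Lipschitz with values in $[\lambda_0,L]$.
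\item[(iii)] There is a function $\underline\ell_i\le\ell_i$, determined by $y_i$, which satisfies (i), equals $\ell_i$ on $[-1,1]$, is constant on $(-\infty,-L]$ and on $[L,\infty)$, and has $\E\underline\ell_i(t)-\E\underline\ell_i(0)\ge\mu\min\{t^2,1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
In regression, the growth condition gives $\E\ell_i'(0)=0$ and $\E\rho''(\epsilon)\ge2\mu$. The noise is bounded, so $\underline\ell_i=\ell_i$ works in (iii). The other claims are immediate.

In classification, (i) and (ii) follow from the formula for $\ell'$. For $|s|\le B$, the mean excess loss of predicting $t$ when the truth is $s$ equals
\[
\int_s^t\omega(v)(\zeta(v)-\zeta(s))\,dv\ge2\mu\min\{(t-s)^2,1\}
\]
for some $\mu>0$. Indeed, the integral is monotone on each side of $s$, and $\omega,\zeta'$ are bounded below on $[-B-1,B+1]$. Each $\ell(\cdot\,;y)$ is monotone and bounded below. So we can choose $M\ge B+1$ such that $\ell_\pm(y):=\inf_{\pm t\ge M}\ell(t;y)\ge\ell(\pm M;y)-\mu$ for both $y$.

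Take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-M,M]$ and $0$ outside $[-M-1,M+1]$. For $\pm t\ge0$ put $\underline\ell(t;y)=\chi(t)\ell(t;y)+(1-\chi(t))\ell_\pm(y)$. This is a minorant of $\ell$. For $\pm t\ge M$ it is at least $\ell(\pm M;y)-\mu$, so its mean excess there is at least $2\mu-\mu$. Set $\underline\ell_i(t)=\underline\ell(t_i^*+t;y_i)$ and enlarge $L$.
\end{proof}

Call a random vector a \emph{noise vector} if its $i$th entry is a centered function of $y_i$, bounded by a constant. We use three standard facts about noise vectors $\xi,\xi'$. Let $s\ge1$.
\begin{itemize}
\item[(T1)] If a seminorm satisfies $\|x\|_*\le\sigma\|x\|$ for all $x$, then $\|\xi\|_*\le\E\|\xi\|_*+C\sigma\sqrt s$ with probability $1-e^{-s}$ \cite[Theorem 6.10]{BLM}. In particular, $\|M\xi\|\le C(\|M\|_F+\|M\|\sqrt s)$ for a fixed matrix $M$.
\item[(T2)] For fixed vectors $c_{ij}$ and an independent copy $\xi''$ of $\xi'$, the decoupling inequality \cite{PM} gives
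$\mathbb P(\|\sum_{i\ne j}c_{ij}\xi_i\xi'_j\|>t)\le C\,\mathbb P(C\|\sum_{i\ne j}c_{ij}\xi_i\xi''_j\|>t)$.
\item[(T3)] $|\xi^\top M\xi'|\le C(\sum_i|M_{ii}|+\|M\|_F\sqrt s+\|M\|s)$ with probability $1-Ce^{-s}$. To see this, remove the diagonal, apply (T2), and then apply (T1) to $\xi$ and to $\xi''$.
\end{itemize}

For a diagonal matrix $D$ with entries in $[\lambda_0,L]$, let $G_D=U(U^\top DU)^{-1}U^\top$. Then $G_D=G_DP$, $PDG_D=P$, $G_DDu=u$ for $u\in V$, and
\begin{equation}\label{eq:G}
\|G_D\|\le C,\qquad\|G_De_i\|\le C\sqrt{h_i},\qquad|(G_D)_{ii}|\le Ch_i .
\end{equation}
We fix $D=\diag(\lambda(t^*))$, $D'=\diag(\bar\zeta'(t^*))$ and $\Xi=\diag(\ell_i''(0))-D$. The diagonal of $\Xi$ is a noise vector. The linearizations of the M-estimator and of Stage 1 are
\[
u^\circ=-G_D\,\ell'(0),\qquad v^\circ=G_{D'}(y-\E y).
\]
The point $\theta^\circ$ of Theorem \ref{th:land} is defined by $X(\theta^\circ-\theta^*)=u^\circ$.

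\begin{lemma}\label{lem:noise}
With probability $1-Cn^{-4}$, for both $v=u^\circ$ and $v=v^\circ$,
\[
\|v\|_\infty+\|P\Xi P\|\le C\sqrt{h\log n},\qquad\|v\|^2\le C(p+\log n),\qquad\|v\|_4^4+\|P\Xi v\|^2\le C\kappa .
\]
\end{lemma}
\begin{proof}
Write $v=G\xi$, where $G$ satisfies \eqref{eq:G} and $\xi$ is a noise vector. The bounds on $\|v\|_\infty$ and $\|v\|$ follow from (T1) and a union bound. The matrix $U^\top\Xi U$ is a sum of independent centered matrices of norm at most $Ch$, with total variance at most $Ch$. The matrix Bernstein inequality \cite{Tropp} then bounds $\|P\Xi P\|$.

Next, $\E\|v\|_4^4\le C\sum_ih_i^2\le Chp$, and $\|Gx\|_4^2\le\|Gx\|_\infty\|Gx\|\le C\sqrt h\|x\|^2$ for all $x$. So (T1) gives $\|v\|_4^4\le C(hp+h\log^2n)$.

Finally, the diagonal of $G$ contributes to $\Xi v$ a vector of squared norm at most $C\sum_ih_i^2\le Chp$. By (T2), it remains to bound $P\Xi v''$, where $v''=(G-\diag G)\xi''$ and $\xi''$ is an independent copy of $\xi$. As above, $\|v''\|_\infty\le C$ and $\|v''\|^2\le C(p+\log n)$. Given $v''$, apply (T1) to the diagonal of $\Xi$ with $M=P\diag(v'')$. Here $\|M\|_F^2\le h\|v''\|^2$ and $\|M\|\le C$, which gives $\|P\Xi v''\|^2\le C\kappa$.
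\end{proof}

On this event, a Taylor expansion and the identity $P(\ell'(0)+Du^\circ)=0$ give
\begin{equation}\label{eq:grad}
\|\ell'(u^\circ)-\ell'(0)-Du^\circ-\Xi u^\circ\|^2\le C\kappa,\qquad\|P\ell'(u^\circ)\|^2\le C\kappa .
\end{equation}

\begin{lemma}[Dictionary]\label{lem:dict}
A set $\mathcal D\subset V$ of at most $2n$ vectors with the following property can be computed from $X$ in expected polynomial time. Every $u\in V$ with $\Psi(u)\le k$ can be written as $u=w+b$, where $w$ lies in the span of at most $Chk\log n$ vectors of $\mathcal D$, and
\begin{equation}\label{eq:b}
b\in V,\qquad\|b\|^2\le2k,\qquad\|b\|_\infty\le(\log n)^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Assign each row independently and uniformly to one of $\nu=\lfloor1/(24h\log n)\rfloor$ classes. Let $U_I$ consist of the rows of $U$ in class $I$. By the matrix Chernoff bound, all classes satisfy $U_I^\top U_I\succeq\mathrm{Id}/(2\nu)$ with probability at least $1-\nu pe^{-1/(8\nu h)}\ge1/2$. Resample until they do. For $i\in I$ put $\mathfrak d_i=U(U_I^\top U_I)^{-1}U^\top e_i$. For every class $I$, every $u\in V$ and all coefficients $\alpha_i$,
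\[
u=\sum_{i\in I}u_i\mathfrak d_i,\qquad\Big\|\sum_{i\in I}\alpha_i\mathfrak d_i\Big\|^2\le2\nu\sum_{i\in I}\alpha_i^2 .
\]
Let $\mathcal D$ consist of all $\mathfrak d_i$ and all $Pe_i$.

Given $u$, choose a class with $\sum_{i\in I}\min\{u_i^2,1\}\le k/\nu$. Let $w$ collect the terms $u_i\mathfrak d_i$ with $|u_i|>1$. There are at most $k/\nu\le Chk\log n$ of them, and $b=u-w$ has $\|b\|^2\le2k$. While some $|b_i|>(\log n)^{-1/2}$, move the vector $(b_i/h_i)Pe_i$ from $b$ to $w$. Each move lowers $\|b\|^2$ by $b_i^2/h_i>1/(h\log n)$. Hence there are at most $2hk\log n$ moves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:land}]
We show that for all $u\in V$,
\begin{equation}\label{eq:growth}
F(u^\circ+u)-F(u^\circ)\ge\tfrac\mu2\Psi(u)-C\kappa .
\end{equation}
On the event of Lemma \ref{lem:noise} we have $\|u^\circ\|_\infty<1$. Replacing $\ell_i$ by $\underline\ell_i$ then changes nothing near $0$ or $u^\circ$, and can only lower $F$ elsewhere. So we may assume $\ell_i=\underline\ell_i$. Write $\ell_i(t)-\ell_i(0)=\phi_i(t)+\psi_i(t)$, where $\phi_i$ is the mean. Then $\phi_i(t)\ge\mu\min\{t^2,1\}$, $\psi_i'(0)=\ell_i'(0)$ and $\psi_i''(0)=\Xi_{ii}$.

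We need one elementary inequality. Let $\varphi$ be bounded, with a bounded Lipschitz derivative. Let $w\in\R$, let $z$ be $w$ clipped to $[-1,1]$, and let $|\beta|\le1$. Then for all $\tau$,
\begin{equation}\label{eq:taylor}
|\varphi(\tau+w+\beta)-\varphi(\tau)-\varphi'(\tau)(z+\beta)|\le C(z^2+\beta^2).
\end{equation}
For $|w|\le1$ this is Taylor's theorem. Otherwise $z^2=1$ and the left side is bounded.

\emph{A finite net.} Fix $k\ge\kappa$, and let $d_k\le Chk\log n$ be the number of vectors allowed by Lemma \ref{lem:dict}. There are at most $(2n+1)^{d_k}$ spans. Within each span, classify the points $w$ by the signs of $w_i-j/n$ for all $i\le n$ and all integers $|j|\le n^2$. A family of $H$ affine functions on $\R^d$ has at most $(2H+1)^d$ sign patterns. So there are at most $\exp(Chk\log^2n)$ classes in total. Fix one representative of each.

If $w$ and $w'$ share a class, then for each $i$ either $|w_i-w_i'|\le1/n$, or both lie outside $[-n,n]$ on the same side. For $b$ as in \eqref{eq:b}, exchanging them therefore changes $F(u^\circ+w+b)$ by at most $L$, and changes $\Psi(w+b)$ and $\Psi(w)$ by at most $2$. If $\Psi(w+b)\le k$, then $\Psi(w)\le6k$. It is thus enough to consider representatives with $\Psi(w)\le7k$.

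\emph{Union bound.} For such a representative, let $z$ be $w$ clipped coordinatewise to $[-1,1]$, so that $\|z\|^2\le7k$. Take $s=C(hk\log^2n+\log n)$ with $C$ large. With probability $1-Cn^{-4}$, all these representatives satisfy
\begin{align}
\Big|\sum_i\big(\psi_i(w_i)-\psi_i'(0)z_i\big)\Big|+|\ip{\ell'(0)+Du^\circ}{z}|&\le C\sqrt{ks},\label{eq:u1}\\
\|P\Xi z\|&\le C\sqrt s,\label{eq:u2}\\
|\ip{\Xi u^\circ}{z}|&\le C(\sqrt{k\kappa}+\sqrt{ks}+s).\label{eq:u3}
\end{align}
The sum in \eqref{eq:u1} has independent centered terms, bounded by $Cz_i^2$ in view of \eqref{eq:taylor}. The second term there is $\ip{\ell'(0)}{z-G_DDz}$. Hoeffding's inequality applies to both. Bound \eqref{eq:u2} is (T1) with $M=P\diag(z)$, for which $\|M\|_F^2\le7hk$ and $\|M\|\le1$. Bound \eqref{eq:u3} is (T3) with $M=\diag(z)G_D$. By \eqref{eq:G}, this matrix has $\sum_i|M_{ii}|\le C\sum_i|z_i|h_i\le C\sqrt{k\,hp}$, $\|M\|_F^2\le Chk$ and $\|M\|\le C$.

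\emph{Expansion.} Let $b$ satisfy \eqref{eq:b}, and put
\[
J_i(\tau)=\ell_i(\tau+w_i+b_i)-\ell_i(\tau)-\ell_i'(\tau)(z_i+b_i).
\]
By \eqref{eq:taylor} with $\varphi=\ell_i'$, we have $|J_i'|\le C(z_i^2+b_i^2)$. Hence
\[
F(u^\circ+w+b)-F(u^\circ)\ge\ip{\ell'(u^\circ)}{z+b}+\sum_iJ_i(0)-Ck\|u^\circ\|_\infty .
\]
Now apply \eqref{eq:taylor} with $\varphi=\psi_i'$ and $\tau=0$, and integrate over $\beta$ from $0$ to $b_i$. This gives
\[
\sum_iJ_i(0)\ge\sum_i\phi_i(w_i+b_i)+\sum_i\big(\psi_i(w_i)-\psi_i'(0)z_i\big)+\ip{\Xi z}{b}+\tfrac12\ip{\Xi b}{b}-Ck\|b\|_\infty .
\]
Since $b=Pb$, every error term is controlled by Lemma \ref{lem:noise}, \eqref{eq:grad}, \eqref{eq:b} and \eqref{eq:u1}--\eqref{eq:u3}. For all $u\in V$ with $\Psi(u)\le k$ we obtain
\[
F(u^\circ+u)-F(u^\circ)\ge\mu\Psi(u)-C\Big(\sqrt{k\kappa}+\sqrt{ks}+s+k\sqrt{h\log n}+\frac k{\sqrt{\log n}}\Big).
\]
As $s\le C(c_0k+\kappa)$, the subtracted term is at most $\mu k/4+C\kappa$ when $c_0$ is small.

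Take a union bound over $k=2^j\kappa$ with $0\le j\le\lceil\log_2n\rceil$. For a given $u$, use the smallest such $k\ge\Psi(u)$. It satisfies $k\le\max\{\kappa,2\Psi(u)\}$, and \eqref{eq:growth} follows. The total failure probability is below $n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We work on the event where Lemma \ref{lem:noise} and \eqref{eq:growth} hold.

\emph{Part (a).} Stage 1 is gradient descent on a function on $V$ whose gradient at $v$ is $P(\bar\zeta(t^*+v)-y)$. Its Hessian lies between $\lambda_0$ and $L$. Since $PD'v^\circ=P(y-\E y)$, its gradient at $v^\circ$ has norm at most $C\|v^\circ\|_4^2\le C\sqrt\kappa$. Its minimizer is therefore within $C\sqrt\kappa$ of $v^\circ$. The starting point is within $C\sqrt n$ of that minimizer. So Stage 1 ends at $v=v^\circ+e$ with $\|e\|^2\le C\kappa$.

Stage 2 produces $\bar u=v-G_{\hat D}\ell'(v)$, and so $\bar u-u^\circ=G_{\hat D}P[\hat D(v-u^\circ)-\ell'(v)]$. Write $\ell'(v)=\ell'(0)+Dv^\circ+\Xi v^\circ+e'$, where $|e_i'|\le C((v_i^\circ)^2+|e_i|)$. Using $P\ell'(0)=-PDu^\circ$, we get
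\[
\bar u-u^\circ=G_{\hat D}P\big[(\hat D-D)(v^\circ-u^\circ)+\hat De-\Xi v^\circ-e'\big].
\]
Because $|\hat D_{ii}-D_{ii}|\le L|v_i|$, the $i$th entry of the first term is at most $C((v_i^\circ)^2+(u_i^\circ)^2+|e_i|)$ in absolute value. Lemma \ref{lem:noise} now gives the first bound below. The second follows from it, \eqref{eq:grad} and $L$-smoothness:
\begin{equation}\label{eq:ubar}
\|\bar u-u^\circ\|^2\le C\kappa,\qquad F(\bar u)\le F(u^\circ)+C\kappa .
\end{equation}
By \eqref{eq:growth}, $F(\bar u)\le\inf F+C\kappa$. Stage 3 is gradient descent on $F$, which does not increase $F$ when $\eta\le1/L$. This proves (a). We also record that
\begin{equation}\label{eq:level}
F(u)\le F(\bar u)\quad\Longrightarrow\quad\Psi(u-u^\circ)\le C\kappa .
\end{equation}

\emph{Part (b).} On $V$ we have $\nabla^2F(0)=P(D+\Xi)P\succeq\frac78\lambda_0$ and
\begin{equation}\label{eq:hess}
\|\nabla^2F(u)-\nabla^2F(u')\|\le L\|u-u'\|_\infty .
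\end{equation}
Recall that $\delta=\lambda_0/(24L)$, and note that $\|u^\circ\|_\infty\le\delta$. So $F$ is $\lambda_0/2$-strongly convex on the set $\mathcal B=\{u\in V:\|u-u^\circ\|_\infty\le\delta\}$.

If $u\in V$ and $\|u\|_\infty>\delta$, then $\Psi(u)\ge\|\delta u/\|u\|_\infty\|^2\ge\delta^2/h$. Under the hypothesis of (b) we have $h\kappa\le2c_0$. For small $c_0$, \eqref{eq:level} therefore places the whole level set $\{F\le F(\bar u)\}$ inside $\mathcal B$. Hence the global minimum is attained at a unique point $\hat u$, and $F(u)-F(\hat u)\le\|\nabla F(u)\|^2/\lambda_0$ on the level set. The iterates stay in this set, and each step lowers $F$ by at least $\frac\eta2\|\nabla F\|^2$. The gap thus contracts by the factor $1-\eta\lambda_0/2$. The initial gap in $R_n$ is at most $C\kappa/n\le1$.

\emph{Part (c).} Let $u^\dagger$ attain $R_n^*(r)$. If $F(u^\dagger)\ge F(\bar u)$ there is nothing to prove. Otherwise \eqref{eq:ubar} and \eqref{eq:level} give $\Psi(u^\dagger-\bar u)\le C\kappa$. Apply Lemma \ref{lem:dict} to $u^\dagger-\bar u$. The sparse part uses at most $Ch\kappa\log n\le d$ vectors and has norm at most $Cr\sqrt n$. So the outer loop meets a point $\tilde u=\bar u+w$ with $\|\tilde u-u^\dagger\|_\infty\le\delta$.

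This point is not skipped. By \eqref{eq:level}, the set $S=\{i:|u_i^\dagger-u_i^\circ|>\delta\}$ has at most $C\kappa$ elements, and $|\tilde u_i|\le3\delta$ outside $S$. Split $\nabla^2F(\tilde u)-\nabla^2F(0)$ into the contributions of the rows outside and inside $S$. The first has operator norm at most $3L\delta=\lambda_0/8$. The second has trace norm at most $2Lh|S|$, so it has at most $Ch\kappa$ eigenvalues below $-\lambda_0/4$. By Weyl's inequality, $\dim W\le Ch\kappa\le d$.

By \eqref{eq:hess} and the definition of $W$, every inner program is convex. Write $u^\dagger-\tilde u=w_1+b_1$ with $w_1\in W$ and $b_1\in V\cap W^\perp$, and let $w'$ be the net point nearest to $w_1$. Then $b_1$ is feasible, and so is the ball of radius $\delta/2$ around it in $V\cap W^\perp$. Its value is at most $F(u^\dagger)+n\varepsilon/2$. The ellipsoid method solves this program in time $\mathrm{poly}(n,\log(1/\varepsilon))$, and we allow every program that much time. The output therefore has gap at most $\varepsilon$ in $R_n$. With cubic grids as nets, the number of programs is at most $(nr/\varepsilon)^{Cd}$.
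\end{proof}

\section{Lower bound}
For a graph on $N$ vertices and $\sigma\in\{\pm1\}^N$, let $\mathcal U(\sigma)$ count the edges whose ends have equal signs, and let $\mathcal U^*=\min_\sigma\mathcal U(\sigma)$. Parallel edges are allowed. We use the following consequence of the quasi-linear PCP theorem \cite{Dinur} and the gadget reductions of \cite{PY}.

\begin{quote}
There are constants $\Delta,\varepsilon_0>0$ and a polynomial time map from 3-SAT formulas with $k$ clauses to pairs consisting of a graph and a number $\mathcal U_0$. The graph has maximum degree at most $\Delta$ and $N\le k\log^{O(1)}k$ vertices. Satisfiable formulas give $\mathcal U^*\le\mathcal U_0$, and unsatisfiable formulas give $\mathcal U^*>\mathcal U_0+\varepsilon_0N$.
\end{quote}
By the sparsification lemma \cite{IPZ}, ETH excludes time $2^{o(k)}$ for formulas with $k$ clauses.

In both models the responses will lie in $\{0,1\}$. For Tukey's loss we rescale the responses and the parameter so that $t_0=3$. Put $\ell_\pi(t)=\pi\ell(t;1)+(1-\pi)\ell(t;0)$. These functions are $L$-Lipschitz and twice continuously differentiable.

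\begin{lemma}\label{lem:oned}
In both models there are an open interval $I\subset(0,1)$, a constant $\mu_1>0$, and a function $s:I\to\R$ with three bounded derivatives and $s''\ne0$ on $I$, such that the following holds. For each $\pi\in I$, the function $\phi_\pi=\ell_\pi-\ell_\pi(s(\pi))$ is non-convex, is monotone on each side of $s(\pi)$, and satisfies
\begin{equation}\label{eq:g1}
\phi_\pi(t)\ge\mu_1\min\{(t-s(\pi))^2,1\}.
\end{equation}
In classification, $s=\zeta^{-1}$.
\end{lemma}
\begin{proof}
In classification, $\ell_\pi'=\omega(\zeta-\pi)$. This gives monotonicity, and gives \eqref{eq:g1} for $\pi$ in any compact part of the range of $\zeta$. By hypothesis,
\[
\ell_{\zeta(v)}''(t)=\omega(t)\zeta'(t)+\omega'(t)(\zeta(t)-\zeta(v))
\]
is negative for some $t$ and $v$. It is monotone in $v$, so it stays negative on a half-line of values $v$. A bounded strictly increasing function is not affine on a half-line. Hence $\zeta''\neq0$ on some bounded open interval in it. Let $I$ be the image of that interval under $\zeta$.

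For Tukey's loss, $\ell_\pi'(t)=(1-\pi)\rho'(t)-\pi\rho'(1-t)$. This is non-positive for $t\le0$ and non-negative for $t\ge1$. Since $t_0/\sqrt5>1$, we have $\rho''>0$ on $[-1,1]$, so $\ell_\pi$ is strongly convex on $[0,1]$. Its minimizer $s(\pi)$ is the inverse of the map $t\mapsto\rho'(t)/(\rho'(t)+\rho'(1-t))$. This map is a smooth bijection of $[0,1]$ with positive derivative. Its derivative at $0$ is $(9/8)^2$, so it is not affine. Choose $I$, with closure in $(0,1)$, on which $s''\ne0$. Strong convexity and monotonicity give \eqref{eq:g1}. Finally, $\phi_\pi$ is bounded and non-constant, so it is not convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Step 1: constants.} Fix a rational $\pi\in I$. Put $\phi=\phi_\pi$, $s_0=s(\pi)$ and
\[
\beta=\tfrac12\pi(1-\pi)s''(\pi)\neq0 .
\]
Choose a rational $\gamma$ such that $s_1=s_0+\gamma\beta$ has $\phi''(s_1)<0$. Define the even functions
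\[
f(z)=\phi(s_1+z)+\phi(s_1-z),\qquad g(z)=\phi(s_0+z)+\phi(s_0-z).
\]
We have $f''(0)<0$, and $f$ is non-decreasing for $z\ge|s_1-s_0|$. So $f$ has a smallest non-negative minimizer $z_0$, and $0<z_0\le|s_1-s_0|$. Put $f_0=f(z_0)$, $g_0=g(2z_0)>0$ and $\varepsilon_1=g_0\varepsilon_0/5$. Choose, in this order, a number $z_1\in(0,z_0)$ and positive integers $A,K,Q$ such that
\begin{gather}
\Delta\,(g_0-g(2z_1))\le\varepsilon_1,\qquad A\Big(\min_{|z|\le z_1}f(z)-f_0\Big)\ge\Delta g_0,\label{eq:c1}\\
\frac{2\Gamma^2}{\mu_1K}\le\varepsilon_1,\qquad\frac{|\gamma|\big(K+\sqrt{3\Gamma K/\mu_1}\big)}{\sqrt Q}\le\min\Big\{\frac14,\frac{\varepsilon_1}{4AL}\Big\},\label{eq:c2}
\end{gather}
where $\Gamma=Af_0+\Delta g_0+\varepsilon_1$. We prove the theorem with $\Lambda=5K$, $r=|s_0|+|s_1|+2z_0+1$ and $c_1=\varepsilon_1/(10KQ)$.

\emph{Step 2: the distribution.} Given a graph on $N$ vertices, put
\[
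p=\lceil(QN)^{1/(3-2a)}\rceil,\qquad n=\lceil p^a\rceil,\qquad m=\Big\lfloor\frac n{4Kp}\Big\rfloor,\qquad q=Qm^2 .
\]
All asymptotic notation refers to $N\to\infty$. The numbers $m,p,n$ grow like positive powers of $N$, and
\begin{equation}\label{eq:sizes}
N\sim\frac{p^3}{Qn^2}=o(p),\qquad Nq\sim\frac p{16K^2},\qquad Nm\sim\frac{p^2}{4KQn}.
\end{equation}
The coordinates of $\theta$ are an intercept $t$, a coordinate $z_j$ and coordinates $v_{j1},\dots,v_{jq}$ for each vertex $j$, and padding coordinates $v'_l$ that bring the dimension to $p$. Let
\[
\tau_j=\frac{\gamma Km}q\sum_{b=1}^qv_{jb}.
\]
A feature vector is drawn from the following list of types. Each type is given by its linear form $\ip\theta x$.
\begin{center}
\begin{tabular}{l|l|l}
kind & linear form & probability of each type\\ \hline
block, padding & $t+v_{jb}$, \quad $t+v'_l$ & $Km/n$\\
vertex $j$ & $t+\tau_j+z_j$, \quad $t+\tau_j-z_j$ & $Am/n$\\
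edge $\{i,j\}$ & $t+(z_i+z_j)$, \quad $t-(z_i+z_j)$ & $m/n$\\
base & $t$ & the remainder
\end{tabular}
\end{center}
The first three lines have total probability at most $(Kp+2AN+\Delta N)m/n\le1/2$ for large $N$. The forms span $\R^p$, and each type has probability at least $m/n\ge1/(5Kp)$. So $\Sigma\succeq xx^\top/(5Kp)$ for every type $x$, and the distribution is $5K$-bounded.

Let $\theta^*$ have intercept $s_0$ and all other coordinates zero, so that $\ip{\theta^*}x=s_0$ for every type. Draw the responses as i.i.d.\ Bernoulli$(\pi)$ variables, independently of the features. In classification this is the model, with any $B\ge|s_0|$. In regression it is the model with noise $\epsilon=y-s_0$, which satisfies Assumption \ref{as:robust} by \eqref{eq:g1}. All entries and probabilities are rational, so the sample can be generated in randomized polynomial time.

\emph{Step 3: the bias.} For a type $\alpha$ with feature vector $x_\alpha$, let $n_\alpha$ be its number of samples, let $\pi_\alpha$ be their mean response, and put $\hat s_\alpha=s(\pi_\alpha)$. There are $O(p)$ types, and $\E n_\alpha\ge m$. By the Chernoff and Hoeffding bounds, with probability $1-o(1)$ and uniformly in $\alpha$,
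\[
n_\alpha=(1+o(1))\E n_\alpha,\qquad|\pi_\alpha-\pi|\le\frac{\log p}{\sqrt{n_\alpha}}.
\]
In particular $\pi_\alpha\in I$, and $\phi_{\pi_\alpha}\to\phi$ uniformly on bounded sets. Up to a constant that does not depend on $\theta$, $nR_n(\theta)$ equals
\[
\mathcal L(\theta)=\sum_\alpha n_\alpha\,\phi_{\pi_\alpha}(\ip\theta{x_\alpha}),
\]
which is a sum of non-negative terms. We claim that with probability $1-o(1)$, uniformly in $j$,
\begin{equation}\label{eq:bias}
\frac{Km}q\sum_{b=1}^q(\hat s_{jb}-\hat s_{\rm base})=\beta+o(1).
\end{equation}
Condition on the counts, and put $\xi_b=\pi_{jb}-\pi$. Then
\[
\hat s_{jb}-s_0=s'(\pi)\xi_b+\tfrac12s''(\pi)\xi_b^2+O(|\xi_b|^3).
\]
The linear terms contribute to \eqref{eq:bias} a centered sub-Gaussian variable with variance proxy $O(m/q)=O(1/m)$. The variables $Km\xi_b^2$ are independent and uniformly sub-exponential, with mean $\pi(1-\pi)+o(1)$. By the Hoeffding and Bernstein inequalities, the linear and quadratic terms together contribute $\beta+o(1)$, except with probability $\exp(-m^{\Omega(1)})$. The cubic terms contribute $O(m^{-1/2}\log^3p)$. Finally, $m|\hat s_{\rm base}-s_0|=O(m\log p/\sqrt n)=o(1)$, because $n\ge NqKm\ge m^3$. A union bound over $j$ proves \eqref{eq:bias}. We assume these events from now on.

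\emph{Step 4: a good cut gives a good parameter.} Let $\sigma^*$ be an optimal cut. Set $t=\hat s_{\rm base}$, choose each block and padding coordinate so that its form equals $\hat s_\alpha$, and set $z=z_0\sigma^*$. The base, block and padding terms of $\mathcal L$ vanish. By \eqref{eq:bias}, $t+\tau_j=s_1+o(1)$. Hence all fitted values are bounded by $r$, and
\[
\mathcal L=m\big(ANf_0+g_0\mathcal U^*+o(N)\big).
\]
By \eqref{eq:sizes}, $c_1p^2/n\le\varepsilon_1Nm/2$. So any $\theta$ with $R_n(\theta)\le R_n^*(r)+c_1(p/n)^2$ satisfies
\begin{equation}\label{eq:up}
\mathcal L(\theta)\le m(ANf_0+g_0\mathcal U^*+\varepsilon_1N)\le\Gamma Nm .
\end{equation}

\emph{Step 5: a good parameter gives a good cut.} Let $\theta$ satisfy \eqref{eq:up}. The base type has at least $n/3\ge NqKm/3$ samples. By \eqref{eq:g1},
\begin{equation}\label{eq:t}
|t-\hat s_{\rm base}|\le\sqrt{\frac{3\Gamma}{\mu_1Kq}},
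\end{equation}
and in particular $t=s_0+o(1)$.

Call a vertex \emph{intact} if its $q$ block types contribute less than $\mu_1Km/2$ to $\mathcal L(\theta)$. By \eqref{eq:up} and \eqref{eq:c2}, at most $2\Gamma N/(\mu_1K)\le\varepsilon_1N/\Gamma$ vertices are not intact. For an intact vertex, \eqref{eq:g1} and $n_{jb}\ge Km/2$ give $\sum_b(t+v_{jb}-\hat s_{jb})^2<1$. Hence $\sum_b|t+v_{jb}-\hat s_{jb}|\le\sqrt q$. Together with \eqref{eq:bias}, \eqref{eq:t} and \eqref{eq:c2}, this yields
\[
|t+\tau_j-s_1|\le\min\Big\{\frac14,\frac{\varepsilon_1}{4AL}\Big\}+o(1).
\]
Both vertex terms of $j$ are therefore non-decreasing as $z_j$ moves outward from the interval $|z_j|\le|s_1-s_0|+1$. On that interval their sum is at least $m(Af(z_j)-\varepsilon_1)$, because $\phi$ is $L$-Lipschitz. So an intact vertex contributes at least $m(Af_0-\varepsilon_1)$. By \eqref{eq:c1}, it contributes a further $m\Delta g_0$ if $|z_j|\le z_1$.

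Let $\sigma_j$ be the sign of $z_j$, with ties broken arbitrarily, and consider an edge whose ends have equal signs. If $|z_i|,|z_j|>z_1$, then $|z_i+z_j|>2z_1$. By monotonicity and \eqref{eq:c1}, the edge then contributes at least $m(g_0-\varepsilon_1/\Delta-o(1))$. Every other such edge touches either an intact vertex with $|z_j|\le z_1$, whose surplus pays $mg_0$ for each of its edges, or a vertex that is not intact. Omitting a vertex that is not intact, along with its edges, loses at most $m(Af_0+\Delta g_0)\le m\Gamma$ in this count. Altogether,
\[
\mathcal L(\theta)\ge m\big(ANf_0+g_0\mathcal U(\sigma)-3\varepsilon_1N-o(N)\big).
\]
Comparing with \eqref{eq:up} gives $\mathcal U(\sigma)\le\mathcal U^*+5\varepsilon_1N/g_0=\mathcal U^*+\varepsilon_0N$.

\emph{Step 6: conclusion.} Given a formula, build the graph, draw the sample and run the algorithm. Accept if the signs of the returned $z_j$ satisfy $\mathcal U(\sigma)\le\mathcal U_0+\varepsilon_0N$. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $1/2-o(1)$. Since $n$ and $p$ are polynomial in $N$, a polynomial time algorithm gives $\mathrm{NP}\subseteq\mathrm{BPP}$. Since $p^3/n^2\sim QN$, $p\ge N$ and $N\le k\log^{O(1)}k$, a running time of $\exp((p^3/n^2)/\log^{C_1}p)$ is $2^{o(k)}$ for large $C_1$. This contradicts ETH.
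\end{proof}

\end{document}
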